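\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\SGD}{\mathrm{SGD}}

\title{Why Momentum Cannot Replace Normalization:\\ No Linear Method Has Sharper Tails than SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under bounded variance, Adam's average squared gradient after $T$ steps is $\widetilde{\mathcal O}(1/\sqrt{\delta T})$ with probability $1-\delta$, while stochastic gradient descent (SGD) with the usual step size guarantees only $1/(\delta\sqrt T)$. We ask whether SGD can close this gap through momentum, averaging, batching, restarts, or any other fixed rule that is linear in the stochastic gradients. It cannot. For every linear method there is one constant step size at which plain SGD is as good in the worst case, up to a constant factor, at all levels $\delta\le1/4$ simultaneously. This holds in every dimension $d\ge2$ and extends to noise with only a $p$-th moment, $1<p\le2$. In particular, every linear method with median rate $T^{-1/2}$ pays the factor $\delta^{-1}$ under bounded variance. The proof uses the Borsuk--Ulam theorem to show that speed on noiseless nonconvex problems forces sensitivity to individual samples.
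\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\citet{jin2026a} recently separated Adam \citep{kingma2015} from SGD through the tails of their errors. For smooth objectives and bounded-variance noise, they bound Adam's average squared gradient by $\widetilde{\mathcal O}(1/\sqrt{\delta T})$ with probability $1-\delta$. For constant-step SGD and small $\delta$, they prove a lower bound of $\widetilde\Omega(1/(\delta\sqrt T))$. They attribute the difference to Adam's second-moment normalization.

To know that normalization is needed, one must rule out the methods that do without it, and few of these have been examined. The lower bound of \citet{jin2026a} for time-varying step sizes is effective when the schedule responds strongly to a single outlier. They also note that the effect of momentum on the confidence dependence is not understood. Yet momentum and averaging are the standard ways to dilute an outlier, and on a quadratic objective averaging dilutes it very well. This leads to the following question:
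\begin{quote}
\emph{Can a method that is linear in the stochastic gradients, with unlimited memory and freely designed coefficients, have sharper tails than SGD?}
\end{quote}

\begin{table}[t]
\centering
\caption{\em Lower bounds with polynomial dependence on $1/\delta$ for methods with fixed coefficients.}
\begin{tabular}{p{0.24\linewidth}|p{0.29\linewidth}|p{0.37\linewidth}}
Paper & Methods & Setting\\ \hline
\citet{jin2026a} & SGD with a constant step, or with a response condition & Smooth, $p=2$, $\delta$ below a step-dependent threshold\\ \hline
\citet{fhl2026} & SGD with non-increasing steps & Smooth nonconvex\\ \hline
\citet{fhl2026} & One fixed linear output & Convex function gap, $p<2$\\ \hline
\textbf{This paper} & \textbf{All linear methods} & Smooth nonconvex, $1<p\le2$, tight for all $T$ and all $\delta\le1/4$
\end{tabular}
\end{table}

\subsection{Main Contributions}
Let $f$ be $L$-smooth with initial gap at most $\Delta$, and let the noise have variance at most $\sigma^2$. Write $Q_\delta$ for the worst-case $(1-\delta)$-quantile of a method's average squared gradient, and $R$ for its worst-case error without noise.

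(1) {\bf A Lower Bound for Every Linear Method.} If $R\le L\Delta/400$, then for all $\delta\le1/4$,
\[
Q_\delta=\Omega\!\left(R+\frac{L\Delta\sigma^2}{R\,\delta T}\right).
\]
Two dimensions suffice. The method may evaluate its error at points other than those it queries, and may weight them arbitrarily.

(2) {\bf Optimality of Constant-Step SGD.} SGD attains this bound for every feasible $R$. Hence every linear method is dominated, up to a constant, by SGD with a single step size. The same holds for $1<p<2$, where we also obtain the optimal rate of linear methods with no logarithmic gap.

(3) {\bf The Size of Adam's Advantage.} A linear method can match Adam's bound at one prescribed confidence level. Over the range $1/T\le\delta\le1/4$, however, the best linear method exceeds $1/\sqrt{\delta T}$ somewhere by a factor $\Theta(T^{1/4})$. This gap requires unbounded gradients: on Lipschitz objectives plain SGD matches Adam's bound at all levels.

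(4) {\bf A Topological Analysis.} We do not track the iterates. We build a sphere of planar objectives and use the Borsuk--Ulam theorem to find one that the method can solve only by being sensitive to its samples.

\subsection{Related Work}
\textbf{Tails of Adaptive and Clipped Methods.} \citet{chezhegov2025} showed that Adam with $\beta_2=1-1/T$ has polynomial confidence dependence. \citet{jin2026b} showed that the exponent $1/2$ is sharp for this calibration with $\beta_1=0$. Clipped SGD has polylogarithmic dependence \citep{sadiev2023,nguyen2023}. All of these methods are nonlinear in the gradients.

\textbf{Lower Bounds for SGD.} Rare outliers on a quadratic give polynomial tail bounds for SGD in \citet{sadiev2023}, \citet{jin2026a} and \citet{wu2026}. The device is classical for the sample mean \citep{catoni2012}, and we use it too. The closest work besides \citet{jin2026a} is \citet{fhl2026}. For nonconvex SGD with non-increasing steps, they prove a sample lower bound with the factors $\varepsilon^{-2p/(p-1)}$ and $\delta^{-1/(p-1)}$. We obtain these exponents for all linear methods, under the mean-square criterion of \citet{jin2026a}, which differs from theirs. They also treat general fixed coefficients, but for the convex function gap with $p<2$. The bounds of \citet{drori2020} and \citet{arjevani2023} give the rate $T^{-1/2}$ without the growth in $1/\delta$ studied here.

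\textbf{Speed Versus Noise Amplification.} For strongly convex problems, trade-offs between convergence rate and stationary variance were studied by \citet{vanscoy2021} and \citet{mohammadi2022}. Our trade-off is nonconvex, has a finite horizon, and allows any memory and time dependence.

\textbf{Topological Arguments.} \citet{drori2020} used the intermediate value theorem to show that a single output depending continuously on the data cannot always be nearly stationary. Our argument develops this idea with many parameters. The sphere of sign functions that we use is due to \citet{hobby1965}, and lower bounds on widths by the Borsuk--Ulam theorem are classical \citep{pinkus1985}.

\section{Preliminaries}
We minimize a differentiable $f:\RR^d\to\RR$, where $d\ge2$, starting from $\x_1=0$. At step $t$ the oracle returns $g_t=g(\x_t;\zeta_t)=\nabla f(\x_t)+\xi_t$. The samples $\zeta_t$ are independent, and $\F_t=\sigma(\zeta_1,\dots,\zeta_t)$. A superscript $(j)$ denotes the $j$-th coordinate of a vector or the $j$-th diagonal entry of a matrix.

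\subsection{Linear Methods}
\begin{algorithm}
\caption{Linear method $\M$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $T,N\ge1$; deterministic diagonal matrices $H_{t,s},J_{i,s}\in\RR^{d\times d}$; weights $w_1,\dots,w_N>0$ with sum $1$.
\FOR{$t=1$ \TO $T$}
\STATE Query $\x_t=-\sum_{s<t}H_{t,s}g_s$ and receive $g_t$.
\ENDFOR
\STATE \textbf{Output:} the points $\y_i=-\sum_{s\le T}J_{i,s}g_s$ with weights $w_i$, for $i=1,\dots,N$.
\end{algorithmic}
\end{algorithm}

The error of a run of Algorithm~\ref{alg} is
\[
\Err:=\sum_{i=1}^Nw_i\|\nabla f(\y_i)\|^2 .
\]
Taking $\y_t=\x_t$ and $w_t=1/T$ gives the criterion of \citet{jin2026a}. With these outputs and $H_{t,s}=\gamma I$ we obtain constant-step SGD, denoted $\SGD_\gamma$.

The coefficients may have any sign and size, and may depend on all problem parameters, including $\delta$. The class therefore contains arbitrary step-size schedules, heavy-ball and Nesterov momentum, minibatches, preset restarts, iterate averaging, and their combinations. It also contains Adam with its second-moment estimate replaced by any prescribed sequence. Appendix~\ref{app:ext} gives two extensions.

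\subsection{Technical Assumptions}
Fix $L,\Delta,\sigma>0$ and $p\in(1,2]$. The case $p=2$ is the setting of \citet{jin2026a}.
\begin{assumption}[Initial gap]\label{a1}
$f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a2}
$\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\end{assumption}
\begin{assumption}[Bounded moment]\label{a3}
$\E[\xi_t\mid\F_{t-1}]=0$ and $\E[\|\xi_t\|^p\mid\F_{t-1}]\le\sigma^p$ for all $t$.
\end{assumption}
Define the worst-case quantile and the noiseless error by
\begin{align*}
Q_\delta(\M)&:=\inf\{r:\ \PP(\Err>r)\le\delta\text{ on every instance satisfying Assumptions \ref{a1}--\ref{a3}}\},\\
R(\M)&:=\sup\{\Err:\ f\text{ satisfies Assumptions \ref{a1}--\ref{a2} and }\xi_t\equiv0\}.
\end{align*}
Noiseless instances are admissible, so $Q_\delta\ge R$ for every $\delta<1$. Since $\|\nabla f(0)\|^2\le2L\Delta$, the method $\SGD_0$ that never moves has error at most $2L\Delta$. We set
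\[
\Lambda_\delta:=\frac{\sigma}{\delta^{1/p}\,T^{1-1/p}},\qquad c_p:=1-\frac1p .
\]
For $p=2$ we have $\Lambda_\delta^2=\sigma^2/(\delta T)$.

{\bf Asymptotic notation.} Unless stated otherwise, the constants in $\mathcal O$, $\Omega$ and $\Theta$ in our results depend only on $p$. A tilde hides logarithmic factors.

\section{Main Results}
We first identify the quantity that controls the tail of a linear method. We then bound it from below and compare the result with SGD and Adam.

\subsection{How Linearity Exposes a Method to Outliers}\label{sec:K}
Put $\mu:=L/5$. Let $h=(H^{(2)}_{t,s})$, a strictly lower triangular $T\times T$ matrix, and let $j=(J^{(2)}_{i,s})\in\RR^{N\times T}$. Define the \emph{response matrix}
\[
K:=\mu\,j\,(I+\mu h)^{-1}.
\]
Along any run, put $\nu_t:=g_t^{(2)}-\mu\x_t^{(2)}$. As vectors in $\RR^T$, $g^{(2)}=-\mu h g^{(2)}+\nu$. Therefore
\begin{equation}\label{eq:K}
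\big(\mu\y_i^{(2)}\big)_{i\le N}=-K\nu .
\end{equation}
Give $\RR^N$ the inner product $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, and let $K_s$ be the $s$-th column of $K$. The \emph{total sensitivity} of the method is
\[
Z:=\sum_{s=1}^T\|K_s\|_w .
\]

On the quadratic $f(\x)=\frac\mu2(\x^{(2)})^2$, the vector $\nu$ is the noise in the second coordinate. A lone outlier of size $A$ in that coordinate at time $s$ produces the error $A^2\|K_s\|_w^2$. Assumption~\ref{a3} permits an outlier of size $\sigma(T/\delta)^{1/p}$ with probability about $\delta$. This suggests a tail of order $Z^2\Lambda_\delta^2$, which Lemma~\ref{lem:shock} confirms as a lower bound.

For example, $\kappa$ rounds of minibatch SGD with step $1/L$ have $R=\mathcal O(L\Delta/\kappa)$ and $Z=\Theta(\sqrt\kappa)$. The quadratic alone does not force this relation between speed and sensitivity. Averaging $T$ gradients at the origin and taking one step of size $1/\mu$ solves every translate of the noiseless quadratic, and has $Z=1$. The obstruction must come from other objectives.

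\subsection{Tail of an Arbitrary Linear Method}
The next proposition is the core of the paper. Its formal version is Proposition~\ref{prop:sensF}.
\begin{prop}\label{prop:sens}
Every linear method has $R=\Omega(L\Delta/T)$. If $R\le L\Delta/400$, then $Z^2=\Omega(L\Delta/R)$.
\end{prop}
The condition on $R$ excludes only methods that are, up to a constant, no better than staying at the origin. Combining the proposition with the outlier argument gives the following bound, whose formal version is Theorem~\ref{thm:lowF}.
\begin{thm}\label{thm:low}
For every linear method with $R\le L\Delta/400$ and every $\delta\in(0,1/4]$,
\[
Q_\delta(\M)=\Omega\!\left(R+\frac{L\Delta}{R}\,\Lambda_\delta^2\right).
\]
\end{thm}

A matching upper bound for SGD follows by truncating the noise in the analysis of \citet{ghadimi2013}. Related bounds appear in \citet{fhl2026}, \citet{liu2026} and \citet{wu2026}. We prove the form we need in Appendix~\ref{app:sgd}.
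\begin{prop}\label{prop:sgd}
For $\kappa\in[1,T]$, $\gamma=\kappa/(LT)$ and $\delta\in(0,1)$,
\[
Q_\delta(\SGD_\gamma)\le\frac{4L\Delta}{\kappa}+342\,\kappa\Lambda_\delta^2 .
\]
\end{prop}
Together these results answer our question. The formal version of the answer is Theorem~\ref{thm:domF}.
\begin{thm}\label{thm:dom}
For every linear method $\M$ there is a step size $\gamma\in[0,1/L]$, independent of $\sigma$, $p$ and $\delta$, such that
\[
Q_\delta(\SGD_\gamma)=\mathcal O\big(Q_\delta(\M)\big)\qquad\text{for all }\delta\in(0,1/4].
\]
Moreover, for each such $\delta$,
\[
\inf_\M Q_\delta(\M)=\Theta\!\left(\min\Big\{L\Delta,\ \frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\delta^{1/p}T^{1-1/p}}\Big\}\right).
\]
\end{thm}
For $p<2$, clipped SGD attains the rate $T^{-(2p-2)/(3p-2)}$ in the same criterion \citep{nguyen2023}. Every linear method is thus polynomially slower in this criterion, even at constant confidence.

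\subsection{Advantage of Adam over Linear Methods}
In this subsection $p=2$, and constants may depend on $L,\Delta,\sigma,d$ and Adam's fixed parameters. Theorem~1 of \citet{jin2026a} concerns Adam with $\beta_2=1-1/T$ and step size $\eta/\sqrt T$, for a suitable $\eta$ independent of $\delta$. For $T\ge10$ and all $\delta\in(0,1)$ it gives
\begin{equation}\label{eq:adam}
Q_\delta(\mathrm{Adam})=\mathcal O\big(\log^6(e/\delta)/\sqrt{\delta T}\big).
\end{equation}
We use \eqref{eq:adam} only for comparison. The next corollary is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor}
Let $T\ge4$.
\begin{enumerate}
\item[(a)] If a linear method has $Q_{1/2}\le C_0/\sqrt T\le L\Delta/400$, then $Q_\delta=\Omega\big(1/(C_0\delta\sqrt T)\big)$ for all $\delta\le1/4$.
\item[(b)] For each $\delta\in[1/T,1/4]$, $\inf_\M Q_\delta(\M)=\Theta(1/\sqrt{\delta T})$. SGD attains this with $\gamma=\sqrt{\delta/T}/L$.
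\item[(c)] $\displaystyle\inf_\M\ \sup_{1/T\le\delta\le1/4}\sqrt{\delta T}\,Q_\delta(\M)=\Theta(T^{1/4})$.
\end{enumerate}
\end{cor}

{\bf What normalization provides.} By (b), the exponent $1/2$ at one known confidence level needs no normalization. This is consistent with the SGD lower bound of \citet{jin2026a}, which for $\gamma<1$ applies only when $\delta<\exp(-1/(32\gamma\sqrt T))$. Adam's advantage in \eqref{eq:adam} is that one run has this exponent at all levels. Its value of the supremum in (c) is $\mathcal O(\log^6T)$, against $\Omega(T^{1/4})$ for every linear method.

{\bf Where the advantage ends.} Our hard objectives grow quadratically in one direction. The following proposition, proved in Appendix~\ref{app:growth}, shows that unbounded gradients are necessary for the separation.
\begin{prop}\label{prop:growth}
Let Assumptions~\ref{a1}--\ref{a3} hold with $p=2$, and let $0<\gamma\le1/L$. Each of the following holds for $\SGD_\gamma$ with probability at least $1-\delta$.
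\begin{enumerate}
\item[(a)] If $f$ is $G$-Lipschitz, then $\Err\le\frac{2\Delta}{\gamma T}+L\gamma\sigma^2+\frac{2G\sigma}{\sqrt{\delta T}}$.
\item[(b)] If $\sup f-\inf f\le B$, then $\Err\le\big(\frac{4B}{\gamma T}+2L\gamma\sigma^2\big)\log\frac2\delta$.
\end{enumerate}
\end{prop}
With $\gamma=1/(L\sqrt T)$, plain SGD therefore matches \eqref{eq:adam} on Lipschitz objectives and has logarithmic confidence dependence on bounded ones.

\section{Proof Sketch of Proposition~\ref{prop:sens} and Theorem~\ref{thm:low}}
Let $m$ be a small constant multiple of $L\Delta/R$. We work in two rescaled coordinates $(u,z)$.

\noindent\textbf{Step 1 (Low Sensitivity Confines the Outputs).} Suppose that the $z$-derivative of the objective is $z$ plus a term of size at most $1$. By \eqref{eq:K}, the vector of $z$-coordinates of the outputs lies in $K[-1,1]^T$, wherever the method makes its queries. This set is thin. There is a subspace $V$ of dimension less than $m$ such that every point of the set orthogonal to $V$ has norm at most $Z/\sqrt m$.

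\noindent\textbf{Step 2 (A Sphere of Objectives).} Cut a long interval of the $u$-axis into $m$ pieces and give each a sign. These patterns form a sphere of dimension $m-1$. To each pattern we attach an objective whose valley lies above or below the $u$-axis according to the sign. Wherever the valley approaches the axis, we make it slope downward in $u$. Over the interval, no nearly stationary point is then close to the axis. Each crossing adds $\mathcal O(1)$ to the initial gap, so the total gap is $\mathcal O(m)$, however long the interval is.

\noindent\textbf{Step 3 (Applying the Borsuk--Ulam Theorem).} Flipping all signs reflects the whole run in the $u$-axis. Hence some pattern makes the vector of $z$-coordinates orthogonal to $V$. The noiseless guarantee makes most outputs nearly stationary, so by Step~2 this vector has norm $\Omega(1)$. Step~1 gives $Z=\Omega(\sqrt m)$.

\noindent\textbf{Step 4 (From Sensitivity to Tails).} We return to the quadratic and choose three-point noise suited to the column norms of $K$. With probability more than $\delta$, an outlier hits a large column and causes error $\Omega(Z^2\Lambda_\delta^2)$.

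\section{Conclusion}
For the mean-square stationarity criterion, constant-step SGD attains, up to constants, every worst-case tail guarantee available to a linear method. A guarantee such as Adam's therefore requires a nonlinear response to the gradients.

The result concerns deterministic coefficients, a fresh sample at each query, and $d\ge2$. Random coefficients and $d=1$ remain open. The criterion also matters: independent restarts form a linear method, and they reduce the failure probability of the \emph{best} iterate exponentially. We have not optimized the numerical constants.

\appendix
\section{Useful Lemmas}
The first two lemmas are classical. The other three are proved in Appendix~\ref{app:lem}.

\begin{lem}[Borsuk--Ulam; see \citealp{matousek2003}]\label{lem:bu}
Let $S$ be a sphere centered at $0$ for some norm on $\RR^m$. Every continuous odd map from $S$ to a real vector space of dimension less than $m$ has a zero.
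\end{lem}

\begin{lem}[\citealp{dubins1965}]\label{lem:ds}
Let $X_1,\dots,X_T$ be square-integrable martingale differences with conditional variances $V_t$. For $a,b>0$,
\[
\PP\Big(\sum_tX_t\ge a\sum_tV_t+b\Big)\le\frac1{1+ab}.
\]
\end{lem}

\begin{lem}\label{lem:width}
For each integer $m\ge1$ there is a subspace $V\subset\RR^N$ with $\dim V<m$ such that every $z\in K[-1,1]^T$ orthogonal to $V$ satisfies $\|z\|_w\le Z/\sqrt m$.
\end{lem}

\begin{lem}\label{lem:family}
Let $m\ge1$ be an integer, let $\ell\ge2$, and let $S=\{\theta\in\RR^m:\|\theta\|_1=2\ell\}$. There are functions $F_\theta:\RR^2\to\RR$, $\theta\in S$, with the following properties.
\begin{enumerate}
\item[(i)] $F_\theta$ is $5$-smooth and $F_\theta(0,0)-\inf F_\theta\le9m$.
\item[(ii)] $|\partial_uF_\theta(u,z)|\le2$ and $|\partial_zF_\theta(u,z)-z|\le1$ for all $(u,z)$.
\item[(iii)] $F_{-\theta}(u,z)=F_\theta(u,-z)$, and $\nabla F_\theta(u,z)$ is jointly continuous in $(\theta,u,z)$.
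\item[(iv)] $\|\nabla F_\theta(u,z)\|+\sqrt5\,|z|\ge\sqrt3/2$ whenever $|u|\le\ell-2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:shock}
Every linear method satisfies $Q_\delta\ge c_p^2Z^2\Lambda_\delta^2/16$ for all $\delta\in(0,1/4]$.
\end{lem}

\section{Formal Statements and Proofs for Linear Methods}
\subsection{Formal Statement and Proof of Proposition~\ref{prop:sens}}
\begin{prop}\label{prop:sensF}
Every linear method satisfies $R\ge L\Delta/(800T)$. If $R\le L\Delta/400$, then $Z^2\ge L\Delta/(16000R)$.
\end{prop}
\begin{proof}
If $R>L\Delta/400$ there is nothing to prove. Otherwise, let $m\ge1$ be any integer with $400mR\le L\Delta$. We show that
\begin{equation}\label{eq:goal}
Z^2\ge m/20\qquad\text{and}\qquad m\le T .
\end{equation}
The second inequality forces $R>0$. Both claims then follow by taking $m=\lfloor L\Delta/(400R)\rfloor\ge L\Delta/(800R)$.

\noindent\textbf{Step 1 (The Instances).} Apply Lemma~\ref{lem:family} with
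\[
\ell:=2+2\mu\max_i\sum_s|J^{(1)}_{i,s}| .
\]
Put $\rho:=\sqrt{\Delta/(9m\mu)}$ and
\[
f_\theta(\x):=\mu\rho^2F_\theta\big(\x^{(1)}/\rho,\ \x^{(2)}/\rho\big).
\]
By (i) and $\mu=L/5$, the function $f_\theta$ satisfies Assumptions~\ref{a1} and~\ref{a2}. Run $\M$ on $f_\theta$ without noise, and write
\[
u_i(\theta):=\y_i^{(1)}/\rho,\qquad z_i(\theta):=\y_i^{(2)}/\rho .
\]

\noindent\textbf{Step 2 (The Vector $z(\theta)$ Is Long).} By (ii), $|g_s^{(1)}|\le2\mu\rho$ for every $s$. The choice of $\ell$ then gives $|u_i|\le\ell-2$ for every $i$. Since $(\mu\rho)^2=L\Delta/(45m)$, the definition of $R$ gives
\[
\sum_iw_i\|\nabla F_\theta(u_i,z_i)\|^2\le\frac{45mR}{L\Delta}\le\frac{45}{400}.
\]
By (iv) and the triangle inequality for $\|\cdot\|_w$,
\begin{equation}\label{eq:long}
\sqrt5\,\|z(\theta)\|_w\ge\frac{\sqrt3}2-\sqrt{\frac{45}{400}}>\frac12\qquad\text{for all }\theta\in S.
\end{equation}

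\noindent\textbf{Step 3 (Range and Symmetry).} By (ii), $\nu_t=g_t^{(2)}-\mu\x_t^{(2)}$ satisfies $|\nu_t|\le\mu\rho$. Hence \eqref{eq:K} gives $z(\theta)\in K[-1,1]^T$.

Let $D$ be the reflection that changes the sign of the second coordinate. By (iii), $\nabla f_{-\theta}(D\x)=D\nabla f_\theta(\x)$. Diagonal matrices commute with $D$. By induction on $t$, replacing $\theta$ by $-\theta$ therefore applies $D$ to every query, every gradient and every output. Thus $z(-\theta)=-z(\theta)$. The same induction, with the joint continuity in (iii), shows that $z(\theta)$ is continuous.

\noindent\textbf{Step 4 (Conclusion).} Let $V$ be as in Lemma~\ref{lem:width}. Applying Lemma~\ref{lem:bu} to the orthogonal projection of $z(\theta)$ onto $V$ gives a $\theta$ with $z(\theta)\perp V$. For this $\theta$, Lemma~\ref{lem:width} and \eqref{eq:long} give
\[
\frac1{20}\le\|z(\theta)\|_w^2\le\frac{Z^2}{m}.
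\]
If $m>T$, we may instead project onto the range of $K$, whose dimension is at most $T$. Since $z(\theta)$ lies in that range, we obtain $z(\theta)=0$ for some $\theta$. This contradicts \eqref{eq:long} and completes the proof of \eqref{eq:goal}.
\end{proof}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:low}}
\begin{thm}\label{thm:lowF}
If $R\le L\Delta/400$ and $\delta\in(0,1/4]$, then
\[
Q_\delta(\M)\ge\max\left\{R,\ \frac{c_p^2}{256000}\cdot\frac{L\Delta\,\Lambda_\delta^2}{R}\right\}.
\]
\end{thm}
\begin{proof}
We have already noted that $Q_\delta\ge R$. For the second term, insert Proposition~\ref{prop:sensF} into Lemma~\ref{lem:shock}.
\end{proof}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:dom}}
\begin{thm}\label{thm:domF}
Given $\M$, put $\gamma=0$ if $R>L\Delta/400$, and $\gamma=\min\{1/L,\ \Delta/(RT)\}$ otherwise. For all $\sigma>0$, $p\in(1,2]$ and $\delta\in(0,1/4]$,
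\[
Q_\delta(\SGD_\gamma)\le10^8c_p^{-2}\,Q_\delta(\M).
\]
Moreover, with $U:=\min\{L\Delta,\ L\Delta/T+\sqrt{L\Delta}\,\Lambda_\delta\}$,
\[
\frac{c_p}{1600}\,U\le\inf_\M Q_\delta(\M)\le346\,U .
\]
\end{thm}
\begin{proof}
If $R>L\Delta/400$, then $Q_\delta(\SGD_0)\le2L\Delta\le800Q_\delta(\M)$. Otherwise $\gamma=\kappa/(LT)$ with $\kappa=\min\{T,L\Delta/R\}\ge1$. Proposition~\ref{prop:sensF} gives $L\Delta/\kappa\le800R$. By Proposition~\ref{prop:sgd} and Theorem~\ref{thm:lowF},
\[
Q_\delta(\SGD_\gamma)\le3200R+342\,\frac{L\Delta\Lambda_\delta^2}{R}\le\big(3200+342\cdot256000\,c_p^{-2}\big)Q_\delta(\M).
\]
This proves the first claim.

For the lower bound on the infimum, take the geometric mean of the two terms in Theorem~\ref{thm:lowF}. Together with the case $R>L\Delta/400$, this gives
\[
Q_\delta(\M)\ge\frac{c_p}{800}\min\{L\Delta,\ \sqrt{L\Delta}\,\Lambda_\delta\}.
\]
Averaging this with $Q_\delta(\M)\ge L\Delta/(800T)$ gives $Q_\delta(\M)\ge c_pU/1600$.

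For the upper bound, use $\SGD_0$ if $U=L\Delta$. Otherwise $\Lambda_\delta<\sqrt{L\Delta}$, and we apply Proposition~\ref{prop:sgd} with $\kappa=\min\{T,\sqrt{L\Delta}/\Lambda_\delta\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
For (a), use $R\le Q_{1/2}\le C_0/\sqrt T$ in Theorem~\ref{thm:lowF}. For (b), the lower bound is Theorem~\ref{thm:domF}, and the upper bound is Proposition~\ref{prop:sgd} with $\kappa=\sqrt{\delta T}$.

For (c), the value of $\sqrt{\delta T}\,Q_\delta$ at $\delta=1/4$ is at least $R\sqrt T/2$. This suffices if $R>L\Delta/400$. Otherwise, Theorem~\ref{thm:lowF} shows that the value at $\delta=1/T$ is $\Omega(1/R)$. The product of the two values is $\Omega(\sqrt T)$, so one of them is $\Omega(T^{1/4})$. Conversely, Proposition~\ref{prop:sgd} with $\kappa=T^{1/4}$ gives
\[
\sqrt{\delta T}\,Q_\delta\le(2L\Delta+342\sigma^2)\,T^{1/4}\qquad\text{for all }\delta\in[1/T,1/4].\qedhere
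\]
\end{proof}

\subsection{Two Extensions}\label{app:ext}
\textbf{One linear coordinate is enough.} Suppose that the second coordinate follows Algorithm~\ref{alg}. Suppose that every other coordinate of the queries and outputs is a fixed continuous function of that coordinate's past gradients, as in Adam. Then Theorem~\ref{thm:lowF} still holds. Indeed, $\y_i^{(1)}$ is a continuous function on the cube $[-2\mu\rho,2\mu\rho]^T$, so we can again choose $\ell$ with $|u_i|\le\ell-2$. The reflection $D$ leaves the gradients of all other coordinates unchanged, so $z(\theta)$ is still odd and continuous. The remaining steps use linearity only through \eqref{eq:K}. Thus normalizing all coordinates but one does not improve the worst-case tail.

\noindent\textbf{Full matrices.} Suppose that the coefficients are arbitrary matrices, $n$ in total, and that $d\ge2n+2$. Fix a unit vector $a$. Choose a unit vector $b$ orthogonal to $a$, and to $Ca$ and $C^\top a$ for every coefficient $C$. Consider objectives that depend only on $\langle a,\x\rangle$ and $\langle b,\x\rangle$, with noise in the span of $a$ and $b$. These two coordinates follow a planar linear method with the diagonal coefficients $\mathrm{diag}(a^\top Ca,\,b^\top Cb)$. Its values of $R$ and $Q_\delta$ are no larger than those of the original method, so Theorem~\ref{thm:lowF} carries over.

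\section{Proofs of All Lemmas}\label{app:lem}
\subsection{The Proof of Lemma~\ref{lem:width}}
\begin{proof}
If $Z=0$, take $V=\{0\}$. Otherwise put $a_s=\|K_s\|_w$ and discard the zero columns. The operator
\[
Pz:=\sum_s\frac{\langle K_s,z\rangle_w}{a_s}K_s
\]
is positive semidefinite for $\langle\cdot,\cdot\rangle_w$ and has trace $Z$. Let $V$ be the span of its eigenvectors with eigenvalue greater than $Z/m$. Then $\dim V<m$. If $z=K\omega$ with $\omega\in[-1,1]^T$ and $z\perp V$, the Cauchy--Schwarz inequality gives
\[
\|z\|_w^2=\sum_s\omega_s\langle K_s,z\rangle_w\le\Big(\sum_sa_s\Big)^{1/2}\langle z,Pz\rangle_w^{1/2}\le\frac Z{\sqrt m}\|z\|_w .\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:family}}
\begin{proof}
For $\theta\in S$ and $0\le k\le m$, put $t_k=-\ell+|\theta_1|+\dots+|\theta_k|$. Define
\[
s_\theta:=\sum_{k=1}^m\operatorname{sign}(\theta_k)\,\mathbf 1_{[t_{k-1},t_k)} .
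\]
Then $s_{-\theta}=-s_\theta$ and $s_\theta^2=\mathbf 1_{[-\ell,\ell)}$. The map $\theta\mapsto s_\theta$ is continuous into $L^1(\RR)$. Indeed, the endpoints move continuously, and the $k$-th term has norm $|\theta_k|$, which vanishes where its sign changes.

Let $\chi(u)=\max\{2-|u|,0\}/4$. This is a probability density with $\|\chi'\|_1=1$, and $\chi'$ has total variation $1$. For any measurable $s$ with $|s|\le1$, the convolution $\chi*s$ and its derivative are therefore bounded by $1$, and the derivative is $1$-Lipschitz. Put
\[
\varphi:=\chi*s_\theta,\qquad\psi:=\chi*s_\theta^2-\varphi^2 .
\]
The function $\psi$ is a local variance of $s_\theta$. It has the following properties:
\begin{itemize}
\item $0\le\psi\le1$ and $|\psi'|\le3$;
\item $\psi(u)=0$ unless $u$ is within distance $2$ of some $t_k$, so $\int_\RR\psi\le4(m+1)$;
\item $\psi(u)=1-\varphi(u)^2$ for $|u|\le\ell-2$.
\end{itemize}
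Define
\[
F_\theta(u,z):=\frac{z^2}2-\varphi(u)\sin z-\int_0^u\psi(v)\,dv .
\]
Its partial derivatives are
\[
\partial_uF_\theta=-\varphi'(u)\sin z-\psi(u),\qquad\partial_zF_\theta=z-\varphi(u)\cos z .
\]
These formulas give (ii).

For (i), the gradient is Lipschitz, and almost everywhere
\[
|\partial_{uu}F_\theta|\le4,\qquad|\partial_{uz}F_\theta|\le1,\qquad|\partial_{zz}F_\theta|\le2 .
\]
The Hessian is symmetric with absolute row sums at most $5$, so $F_\theta$ is $5$-smooth. Also $F_\theta(0,0)=0$ and $F_\theta\ge-1-4(m+1)\ge-9m$.

For (iii), replacing $\theta$ by $-\theta$ changes the sign of $\varphi$ and preserves $\psi$. Since $\chi$ and $\chi'$ are bounded, $\varphi$, $\varphi'$ and $\psi$ depend continuously on $\theta$ in the supremum norm.

For (iv), let $|u|\le\ell-2$. Then
\[
\|\nabla F_\theta(u,0)\|^2=\big(1-\varphi(u)^2\big)^2+\varphi(u)^2\ge\frac34 .
\]
The derivative of $\nabla F_\theta$ in $z$ is $(-\varphi'\cos z,\ 1+\varphi\sin z)$, which has norm at most $\sqrt5$. Hence $\|\nabla F_\theta(u,z)\|\ge\sqrt3/2-\sqrt5|z|$.
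\end{proof}

\subsection{The Proof of Lemma~\ref{lem:shock}}
\begin{proof}
We may assume $Z>0$. Sort the column norms as $a_{(1)}\ge\dots\ge a_{(T)}$. There is an $n\le T$ with
\begin{equation}\label{eq:weak}
a_{(n)}\ge c_pZ\,T^{1/p-1}n^{-1/p}.
\end{equation}
Otherwise, summing over $n$ and using $\sum_{n\le T}n^{-1/p}\le T^{1-1/p}/c_p$ would give $Z<Z$.

Put $q=4\delta/n\le1$ and $A=\sigma q^{-1/p}$. Take $f(\x)=\frac\mu2(\x^{(2)})^2$ and $\xi_t=\nu_te_2$. Here the $\nu_t$ are independent, equal to $A$ and to $-A$ with probability $q/2$ each, and equal to $0$ otherwise. Assumptions~\ref{a1}--\ref{a3} hold, and \eqref{eq:K} gives $\Err=\|K\nu\|_w^2$.

Let $I$ index $n$ columns of largest norm. The probability that $\nu_s\ne0$ for some $s\in I$ is
\[
1-(1-q)^n\ge1-e^{-4\delta}\ge4\delta(1-e^{-1})>2\delta .
\]
On this event, condition on the support of $\nu$, let $s$ be its first element in $I$, and condition also on all signs other than that of $\nu_s$. Then $K\nu=r\pm AK_s$ with $r$ fixed and a fair sign. By the triangle inequality, at least one sign gives $\|K\nu\|_w\ge A\|K_s\|_w\ge Aa_{(n)}$. By \eqref{eq:weak}, with probability greater than $\delta$,
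\[
\Err\ge A^2a_{(n)}^2\ge4^{-2/p}c_p^2Z^2\Lambda_\delta^2\ge\frac{c_p^2Z^2\Lambda_\delta^2}{16}.\qedhere
\]
\end{proof}

\section{Proof of Upper Bounds for SGD}
Write $\nabla_t=\nabla f(\x_t)$ and $W=\sum_{t\le T}\|\nabla_t\|^2=T\Err$. For $0<\gamma\le1/L$, smoothness and $\x_{t+1}=\x_t-\gamma(\nabla_t+\xi_t)$ give
\begin{equation}\label{eq:desc}
f(\x_{t+1})\le f(\x_t)-\frac\gamma2\|\nabla_t\|^2-\gamma(1-L\gamma)\langle\nabla_t,\xi_t\rangle+\frac{L\gamma^2}2\|\xi_t\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}
\begin{proof}
Put $A=\sigma(3T/\delta)^{1/p}$, $\bar\xi_t=\xi_t\mathbf 1\{\|\xi_t\|\le A\}$ and $b_t=\E[\bar\xi_t\mid\F_{t-1}]$. Assumption~\ref{a3} gives
\[
\|b_t\|\le\sigma^pA^{1-p}\le\frac A{3T},\qquad
\E[\|\bar\xi_t\|^2\mid\F_{t-1}]\le\sigma^pA^{2-p}=\frac{\delta A^2}{3T}=:s^2 .
\]
Define
\[
X_t:=-\langle\nabla_t,\bar\xi_t-b_t\rangle\,\mathbf 1\{\|\xi_r\|\le A\text{ for all }r<t\}.
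\]
These are bounded martingale differences with conditional variances at most $s^2\|\nabla_t\|^2$. Each of the following events fails with probability at most $\delta/3$:
\[
\max_t\|\xi_t\|\le A,\qquad\sum_t\|\bar\xi_t\|^2\le A^2,\qquad\sum_tX_t\le\frac W8+\frac{8A^2}T .
\]
For the first two this follows from Markov's inequality. For the third, use Lemma~\ref{lem:ds} with $a=1/(8s^2)$ and $b=8A^2/T$, so that $ab=3/\delta$.

Suppose that all three events hold. Since $\|\nabla_t\|\|b_t\|\le\|\nabla_t\|^2/8+2\|b_t\|^2$,
\[
-\sum_t\langle\nabla_t,\xi_t\rangle=\sum_tX_t-\sum_t\langle\nabla_t,b_t\rangle\le\frac W4+\frac{9A^2}T .
\]
Summing \eqref{eq:desc} and using $0\le1-L\gamma\le1$ gives
\[
\frac W4\le\frac\Delta\gamma+\frac{9A^2}T+\frac{L\gamma A^2}2 .
\]
Hence $\Err\le4L\Delta/\kappa+(36+2\kappa)A^2/T^2$. The claim follows from $\kappa\ge1$ and $A^2/T^2=3^{2/p}\Lambda_\delta^2\le9\Lambda_\delta^2$.
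\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}}\label{app:growth}
\begin{proof}
Taking conditional expectations in \eqref{eq:desc} gives
\begin{equation}\label{eq:cond}
\E[f(\x_{t+1})\mid\F_{t-1}]\le f(\x_t)-\frac\gamma2\|\nabla_t\|^2+\frac{L\gamma^2\sigma^2}2 .
\end{equation}

(a) Put $D_t=f(\x_{t+1})-\E[f(\x_{t+1})\mid\F_{t-1}]$. Since $f$ is $G$-Lipschitz,
\[
\E[D_t^2\mid\F_{t-1}]\le\E\big[(f(\x_{t+1})-f(\x_t-\gamma\nabla_t))^2\mid\F_{t-1}\big]\le G^2\gamma^2\sigma^2 .
\]
By Chebyshev's inequality, $\sum_tD_t\le G\gamma\sigma\sqrt{T/\delta}$ with probability at least $1-\delta$. Summing \eqref{eq:cond} gives $\gamma W/2\le\Delta+TL\gamma^2\sigma^2/2+\sum_tD_t$, which proves the claim.

(b) We use the classical moment argument for an increasing process with bounded potential \citep{garsia1973}. Put $Y_t=\frac1T\sum_{s=t}^T\|\nabla_s\|^2$ and $r=2B/(\gamma T)+L\gamma\sigma^2$. Summing \eqref{eq:cond} from $t$ to $T$ gives $\E[Y_t\mid\F_{t-1}]\le r$. For every integer $n\ge1$,
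\[
Y_t^n=\sum_{s=t}^T(Y_s^n-Y_{s+1}^n)\le n\sum_{s=t}^T(Y_s-Y_{s+1})Y_s^{n-1}.
\]
The increment $Y_s-Y_{s+1}$ is $\F_{s-1}$-measurable, so induction on $n$ gives $\E[Y_t^n\mid\F_{t-1}]\le n!\,r^n$. Since $Y_1=\Err$, it follows that $\E\exp(\Err/(2r))\le2$. Markov's inequality gives $\Err\le2r\log(2/\delta)$ with probability at least $1-\delta$.
\end{proof}

\end{document}
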